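# PRISM: A **P**roximal **Ris**ing-**M**argin Algorithm for Minimax Exact Recovery in Binary Latent Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a binary latent feature model, each row of an $N\times J$ data matrix is a noisy subset sum of $K$ unknown loading vectors, possibly shifted by an intercept. The existing spectral guarantee for recovering all the subsets needs a leading eigengap, a positive and balanced leading eigenvector, and a signal-to-noise ratio that grows like $K^{9/2}$ for uniformly random profiles. We propose PRISM, a polynomial-time method whose only structural requirements are the standard identifiability conditions. Let $\sigma$ be the noise level and $n=\max(N,J)$. For well-spread profiles and $J\lesssim N\log n$, PRISM recovers the feature matrix with probability $1-O(n^{-10})$ once the least singular value of the loading matrix exceeds a constant times $\sigma\sqrt{K\log n}$. With an intercept, the threshold is $\sigma K\sqrt{\log n}$. We prove that both thresholds are minimax optimal up to constants. For the Gaussian model without intercepts, we also determine the threshold when $J$ is much larger than $N$.

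**Keywords:** Binary Latent Feature Models; Overlapping Clustering; Exact Recovery; Minimax Lower Bounds; Leave-one-out Analysis.

## 1 Introduction

**Binary Latent Feature Models and Exact Recovery.** A student may master several skills, and a species may occupy several habitats. Such overlapping memberships are described by the model
$$
R=R^*+E,\qquad R^*=A^*\Theta^{*\top}+\mathbf 1d^{*\top}. \tag{1}
$$
The rows $a_i$ of $A^*\in\{0,1\}^{N\times K}$ are the latent profiles, $\Theta^*\in\mathbb R^{J\times K}$ holds the loadings, and $E$ is noise. The intercept-free model has $d^*=0$. A row is *pure* if its profile is a canonical basis vector $e_k$. *Exact recovery* means finding $A^*$ up to a permutation of its columns. We ask how large $s=\sigma_K(\Theta^*)$ must be for this to be possible, and whether an efficient method attains that limit.

**Existing Guarantees and Gaps in the Literature.** The closest work is the CRYSTAL method of Gu, Huang and Xu (2026). Their recovery results, Theorems 1 and 3 in the manuscript version whose statements we follow, require
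$$
s\gg \sigma\,\mu_1(\kappa^*)^2\kappa^2(A^*)K^{5/2}\,\frac{\sqrt{n\log n}}{\sigma_K(A^*)}. \tag{2}
$$
Here $\mu_1\ge1$ is the row coherence of $R^*$, $\kappa^*=\sigma_1(R^*)/\sigma_K(R^*)$, and $\kappa(\cdot)$ is the condition number. They also require a gap between $\sigma_1(R^*)$ and $\sigma_2(R^*)$, and a positive leading eigenvector with comparable entries. No lower bound is given.

Other results treat different regimes. Slawski, Hein and Lutsik (2013) factor noiseless data in time exponential in $K$. Kueng and Tropp (2019) do so in polynomial time under Schur independence. Jaffe et al. (2018) apply tensor eigenpairs to independently sampled profiles, and Kaufmann, Bonald and Lelarge (2015) analyze a nonconvex additive clustering estimator for networks. Refined vertex-hunting bounds (Gillis and Vavasis, 2015; Jin et al., 2024) concern simplices and do not use binary profiles.

**New Geometric Insight: An Additive Score Reveals the Pure Rows.** Gu, Huang and Xu observe that the population embeddings are vertices of a parallelotope, and they normalize it to a simplex. We keep the parallelotope and order its vertices. If a linear score is positive on the $K$ edges, then a row with two undiscovered features scores at least twice as high as one of the corresponding pure rows. This factor of two survives a constant relative error in the scores.

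The difficulty is to learn such a score. Its coefficient vector can have norm $\sqrt K/s$, and the embedded noise in a row has norm about $\sigma\sqrt K$. A worst-case analysis therefore needs $s\gtrsim\sigma K$. To reach $\sqrt K$, the score must not overfit the noise.

**Methodological Contribution: PRISM.** We learn the score by a short sequence of soft-margin problems. Whenever a row influences the solution, its required margin is raised, and this increase dominates the overfitting on that row.

The construction borrows several ideas. One-class support vector machines were used for overlapping clustering by Mao, Sarkar and Chakrabarti (2018). The iteration modifies the proximal point method (Rockafellar, 1976). Its analysis draws on algorithmic stability (Bousquet and Elisseeff, 2002) and on leave-one-out spectral arguments (Abbe et al., 2020; Chen et al., 2021). The last step, which inverts the pure rows and rounds, is that of CRYSTAL.

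**Theoretical Contributions.** Without intercepts, we replace (2) by
$$
s\gtrsim\sigma\sqrt K\Big(\sqrt{\log n}+\frac{\sqrt n}{\sigma_K(A^*)}\Big)
$$
and remove the eigengap and eigenvector assumptions. We prove a parallel result with intercepts, and lower bounds for both models. The lower bounds show that the powers of $K$ are necessary, so an unknown intercept costs a factor $\sqrt K$ in the worst case.

**Organization.** Section 2 describes the geometry, and Section 3 presents the method. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Identifiability and Cone Geometry

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm. For a matrix $X$, the submatrix $X_T$ consists of the rows in $T$. Its $i$th row is $X_i$, and $x_i=X_i^\top$. Vector inequalities and positive parts are entrywise.

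**Assumption 1.** The matrix $\Theta^*$ has rank $K$, and each of $e_1,\dots,e_K$ occurs as a row of $A^*$. In the model with intercepts, $A^*$ also has a zero row and $\Theta^*\ge0$ entrywise.

These are the identifiability conditions of Gu, Huang and Xu (2026, Propositions 1 and 2), without their sign condition on $d^*$. One pure row per feature is enough.

Call $\alpha\in\mathbb R^N$ *admissible* if $\alpha\ge0$ and $\alpha_i=0$ whenever $a_i=0$. Nonzero binary vectors have nonnegative inner products and norm at least one. Every admissible $\alpha$ therefore satisfies
$$
\|A^{*\top}\alpha\|\ge\max\{\|\alpha\|,\ \|\alpha\|_1/\sqrt K\}. \tag{3}
$$
We measure the noise against this quantity. Throughout, $\eta=1/30$.

**Definition 1 (Regular Embedding).** A matrix $X=A^*\Gamma+Z\in\mathbb R^{N\times K}$ is *regular* if $\sigma_K(\Gamma)\ge1-\eta$, $\|Z\|_{2,\infty}\le\eta$, and $\|Z^\top\alpha\|\le\eta\|A^{*\top}\alpha\|$ for every admissible $\alpha$.

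For a regular embedding and admissible $\alpha$, (3) gives
$$
\|X^\top\alpha\|\ge\tfrac12\max\{\|\alpha\|,\ \|\alpha\|_1/\sqrt K\}. \tag{4}
$$
If $F$ indexes pure rows with distinct profiles, then $\|Z_F^\top c\|\le\eta\|c\|$ for $c\ge0$. Splitting a general $c$ into its positive and negative parts yields
$$
\|Z_F\|\le2\eta,\qquad \sigma_{|F|}(X_F)\ge1/2. \tag{5}
$$

## 3 PRISM Method

### 3.1 Algorithm for Intercept-Free Models

**Algorithm 1: PRISM without intercepts.** The input is $R$, $K$ and a scale $\tau>0$.

1. *Embed.* Let $V$ hold the top $K$ right singular vectors of $R$. Set $X=RV/\tau$ and $x_0=0$.
2. *Remove repetitions.* Set $I=\{i\in[N]:\|x_i-x_j\|>1/2\text{ for all }0\le j<i\}$.
3. *Learn a score.* Set $m=\lceil\log_2K\rceil+1$, $v_0=0$ and $b_0=\mathbf 1\in\mathbb R^I$. For $t=1,\dots,m$, compute
$$
\begin{aligned}
v_t&=\arg\min_v\ \|v-v_{t-1}\|^2+16\|(b_{t-1}-X_Iv)_+\|^2,\\
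r_t&=(b_{t-1}-X_Iv_t)_+,\qquad b_t=b_{t-1}+r_t/m .
\end{aligned} \tag{6}
$$
 The score of row $i$ is $y_i=x_i^\top v_m$.
4. *Scan.* Start with $F=\emptyset$ and visit the indices $i\in I$ in increasing order of score. For each $j\in I\cup\{0\}$, let $\hat c$ minimize $\|x_i-x_j-X_F^\top c\|$ over $c\ge0$. Discard $i$ if, for some $j$,
$$
\|\hat c\|\ge1/2\quad\text{and}\quad\|x_i-x_j-X_F^\top\hat c\|\le\|\hat c\|/4. \tag{7}
$$
 Otherwise add $i$ to $F$. The first index is always added.
5. *Round.* If $X_F$ is square and invertible, threshold the entries of $XX_F^{-1}$ at $1/2$ and return the result $\hat A$. Otherwise declare failure.

The cost is one truncated SVD and $O(N^2)$ convex quadratic programs, which is polynomial in $N$, $J$ and $K$.

**A tuning-free version.** Run Algorithm 1 at every power of two $\tau$ between $\sigma_K(R)/(4\sqrt{NK})$ and $2\sigma_K(R)$. Among the runs that do not fail, select the pair $(F,\hat A)$ minimizing
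$$
\max_i\ \frac{\|(R_i-\hat A_iR_F)V\|}{1+\|\hat A_i\|}. \tag{8}
$$
Then rerun Algorithm 1 at the largest power of two not exceeding $\sigma_K(R_FV)/2$.

### 3.2 Algorithm for Models with Intercepts

When the loadings are nonnegative, the mean of a zero-profile row lies below every other mean. We use this to locate the origin of the parallelotope.

**Algorithm 2: PRISM with intercepts.** The input is again $R$, $K$ and $\tau$.

1. Let $V$ hold the top $K$ right singular vectors of $(I_N-\mathbf 1\mathbf 1^\top/N)R$, and set $p_i=VV^\top R_i^\top/\tau$.
2. Let $i_0$ be the first index $j$ such that
$$
\|(p_j-p_i)_+\|\le(\|p_j-p_i\|+1)/4\quad\text{for all }i. \tag{9}
$$
 Declare failure if there is none.
3. Set $X=(R-\mathbf 1R_{i_0})V/\tau$ and $x_0=0$. Run Steps 2–5 of Algorithm 1.

## 4 Theoretical Guarantees for Recovery

Define
$$
(\Xi,\chi)=\begin{cases}(I_N,\ K)&\text{without intercepts},\\ (I_N-\mathbf 1\mathbf 1^\top/N,\ K^2)&\text{with intercepts}.\end{cases}
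$$
Let $\gamma=\sigma_K(\Xi A^*)$, so that $0<\gamma\le\sqrt N$. Let $U^*,V^*$ hold the singular vectors of the rank-$K$ matrix $\Xi R^*$, and put $\rho=\max\{\|U^*\|_{2,\infty},\|V^*\|_{2,\infty}\}$. Assume $n\ge3$, and fix a confidence parameter $L\in[\log n,n]$.

**Assumption 2.** The entries of $E$ are independent and centered, and one of the following holds.

- (G) $\mathbb E e^{tE_{ij}}\le e^{\sigma^2t^2/2}$ for all $i,j$ and $t\in\mathbb R$.
- (B) $\operatorname{Var}(E_{ij})\le\sigma^2$ and $|E_{ij}|\le B$ for all $i,j$, where $BL\rho\le\sigma$.

Both cases allow unequal variances. Case (G) needs no incoherence, and case (B) accommodates sparse Bernoulli responses. For a sufficiently large absolute constant $C_0$, set
$$
\tau_0=C_0\,\sigma\sqrt\chi\,\Big(\sqrt L+\frac{\sqrt n}{\gamma}\Big).
$$

### 4.1 Models without Intercepts

**Theorem 1 (Exact Recovery).** *Suppose Assumptions 1 and 2 hold in the intercept-free model.*

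*(a) For every fixed $\tau\in[\tau_0,s]$, Algorithm 1 achieves exact recovery with probability at least $1-Ce^{-10L}$.*

*(b) If $s\ge8\tau_0$ and $A^*$ has no zero row, the same holds for the tuning-free version.*

With $L=\log n$, part (b) covers every instance of Theorem 1 of Gu, Huang and Xu (2026). Their positivity assumption excludes zero rows. Their noise assumption couples $E$ to a bounded matrix outside an event of probability $O(n^{-20})$, and that matrix satisfies (B) with a constant multiple of $\sigma$. Finally, since $\gamma\le\sqrt n$, our signal requirement is smaller than (2) by a factor of order at least
$$
\mu_1(\kappa^*)^2\kappa^2(A^*)K^2.
$$

For example, take uniformly random profiles supplemented by pure rows, with $N\gg K$, $J\lesssim N$ and $\kappa(\Theta^*)=O(1)$. Then $\gamma\asymp\sqrt N$ and $(\kappa^*)^2\asymp\kappa^2(A^*)\asymp K$. The required value of $s/\sigma$ falls from $K^{9/2}\sqrt{\log n}$ to $\sqrt{K\log n}$.

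### 4.2 Models with Intercepts

**Theorem 2 (Exact Recovery with Intercepts).** *Suppose Assumptions 1 and 2 hold in the model with intercepts. For every fixed $\tau\in[\tau_0,s]$, Algorithm 2 achieves exact recovery with probability at least $1-Ce^{-10L}$.*

To compare this with (2), suppose that $R^*$ has rank $K+1$, which is the generic case. For any $w$, the mean of the entries of $A^*w$ is minus the entry of $\Xi A^*w$ at a zero row. Its absolute value is thus at most $\sqrt{\mu_1K/N}\,\|\Xi A^*w\|$. Hence $\gamma\ge\sigma_K(A^*)/\sqrt{1+\mu_1K}$, and Theorem 2 improves (2) by a factor of order at least $\sqrt{\mu_1}(\kappa^*)^2\kappa^2(A^*)K$.

On the recovery event of either theorem, least squares estimates of the loadings and intercepts coincide, up to relabeling, with those computed from the true $A^*$.

### 4.3 Minimax Optimality

In this subsection the entries of $E$ are independent $N(0,\sigma^2)$ variables, and $\sigma$ is known. Fix a sufficiently small absolute constant $c_0>0$. In either model, let $\mathcal P(s_0)$ be the set of parameters satisfying Assumption 1, $\gamma\ge c_0\sqrt N$ and $s\ge s_0$. The *risk* of an estimator is the supremum over $\mathcal P(s_0)$ of the probability that exact recovery fails.

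**Theorem 3 (Lower Bound).** *Let $K\ge4$, $J\ge K$ and $N\ge CK$. In either model, every estimator has risk at least*
$$
\frac14\exp\Big(-\frac{200\,s_0^2}{\sigma^2\chi}\Big).
$$

When $J\lesssim NL$, we have $\tau_0\asymp\sigma\sqrt{\chi L}$ on $\mathcal P(s_0)$. Theorems 1–3 then show that the signal strength needed for risk $O(n^{-10})$ is of order
$$
\sigma\sqrt{K\log n}\ \text{ without intercepts},\qquad \sigma K\sqrt{\log n}\ \text{ with intercepts}.
$$
The powers of $K$ are needed even for risk $1/8$. Without intercepts, we can also remove the restriction $J\lesssim NL$.

**Theorem 4 (High-Dimensional Threshold).** *Consider the intercept-free model with $K\ge4$, $J\ge K$, $N\ge CK$ and $\log n\le L\le N$. Define*
$$
\psi^2=\sigma^2\Big(KL+\sqrt{KLJ/N}\Big).
$$
*If $s_0\ge C\psi$, a randomized polynomial-time estimator has risk at most $Ce^{-10L}$. If $s_0\le c\psi$, every estimator has risk at least $e^{-L}/8$.*

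This threshold has the form found by Ndaoud (2022) for two-component Gaussian mixtures, with $KL$ in place of $\log N$.

## 5 Discussion

The identifiability conditions and a signal bound suffice for efficient exact recovery, and the resulting dependence on $K$ is the best possible. The optimality is in the minimax sense. Particular designs, such as those with many pure or zero rows, may be easier. We do not claim that the term $\sqrt n/\gamma$ in $\tau_0$ is optimal. Theorem 4 improves it for Gaussian noise, and the corresponding question for heteroskedastic noise or intercepts remains open. Finally, PRISM is more expensive than CRYSTAL, and we have not optimized its constants or evaluated it numerically.

# Supplementary Material

We drop the stars from $A^*$ and $\Theta^*$. The letters $C,c$ denote positive absolute constants. In Sections S.1–S.3 they do not depend on $C_0$.

Let $I$ be the deterministic set of first occurrences of the nonzero profiles. Let $S=(S_1,\dots,S_K)$ list the first occurrences of $e_1,\dots,e_K$. For a regular embedding, rows with equal profiles are within distance $2\eta$, and rows with different profiles are at distance at least $1-3\eta$. This includes the auxiliary row $x_0=0$, for which we set $a_0=z_0=0$. Step 2 therefore returns exactly this set $I$.

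## S.1 Deterministic Analysis

**Lemma 1 (The Scan).** *Suppose $X$ is regular, and that $y_i>0$ and $|z_i^\top v_m|\le\eta y_i$ for all $i\in I$. Then Step 4 returns $F=S$, up to order.*

*Proof.* Put $u=\Gamma v_m$. Then $|y_i-a_i^\top u|\le\eta y_i$ for $i\in I$, and in particular $u>0$. We show by induction that $F$ always consists of the pure rows visited so far. Let $i$ be the next index.

Suppose $a_i=e_k$. Feature $k$ is not yet represented in $F$. For every $j$ and every $c\ge0$, the coordinates represented in $F$ give $\|e_k-a_j-A_F^\top c\|\ge\|c\|$. If $\|c\|\ge1/2$, it follows that
$$
\|x_i-x_j-X_F^\top c\|\ge(1-\eta)\|c\|-2\eta-\eta\|c\|\ge(1-6\eta)\|c\|.
$$
Thus (7) fails, and $i$ is added.

Suppose $a_i$ is not pure. If it had two features $k,l$ not represented in $F$, then $S_k$ and $S_l$ would be unvisited. This would give
$$
(1+\eta)y_i\ge u_k+u_l\ge(1-\eta)(y_{S_k}+y_{S_l})\ge2(1-\eta)y_i,
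$$
a contradiction. Hence $a_i=a_j+A_F^\top c$ for some $j\in S\cup\{0\}$ and some nonzero binary $c$. The residual at $c$ is at most $3\eta\|c\|$, and so is the residual at $\hat c$. By (5), $\|\hat c-c\|\le12\eta\|c\|$. Therefore $\|\hat c\|\ge\|c\|/2\ge1/2$, and the residual at $\hat c$ is at most $6\eta\|\hat c\|$. Thus (7) holds, and $i$ is discarded. ∎

**Lemma 2 (Convergence).** *If $X$ is regular, the iteration (6) satisfies*
$$
\sum_t\|X_I^\top r_t\|\le\frac{\sqrt K}4,\qquad\sum_t\|r_t\|\le\frac{\sqrt K}2,\qquad\max_t\|v_t\|\le4\sqrt K,\qquad y\ge \frac{b_m}2\ge\frac12\mathbf 1 .
$$

*Proof.* The optimality condition is $v_t=v_{t-1}+16X_I^\top r_t$. Writing $\pi_t=\|X_I^\top r_t\|$, we get
$$
\|r_t\|^2+16\pi_t^2=\langle r_t,\ b_{t-1}-X_Iv_{t-1}\rangle .
$$
For $t=1$, the right side is $\|r_1\|_1\le2\sqrt K\pi_1$ by (4). Hence $\pi_1\le\sqrt K/8$.

For $t\ge1$, we have $b_t-X_Iv_t\le2r_t$. For $t\ge2$, the right side is therefore at most $2\|r_t\|\|r_{t-1}\|\le8\pi_t\pi_{t-1}$, again by (4). Hence $\pi_t\le\pi_{t-1}/2$, which gives the first three bounds.

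Finally, $\|r_m\|\le2\pi_m\le1/4$ and $b_m\ge\mathbf 1$. Thus $y\ge b_m-2r_m\ge b_m/2$. ∎

**Lemma 3 (Stability).** *Let $\tilde v_0=0$ and $b'_0=\mathbf 1$. Suppose that, for $t\le m$,*
$$
\tilde v_t=\tilde v_{t-1}+16X_I^\top r'_t+f_t,\qquad r'_t=(b'_{t-1}-X_I\tilde v_t+g_t)_+,\qquad b'_t=b'_{t-1}+r'_t/m .
$$
*Then*
$$
\|v_m-\tilde v_m\|+\sqrt m\,\|b_m-b'_m\|\le C\sum_t\|f_t\|+C\Big(\sum_t\|g_t\|^2\Big)^{1/2}.
$$

*Proof.* Write $\dot v_t=v_t-\tilde v_t$, $\dot r_t=r_t-r'_t$ and $\dot b_t=b_t-b'_t$. The scalar inequality $(x_+-x'_+)^2\le(x_+-x'_+)(x-x')$ gives
$$
\langle\dot r_t,X_I\dot v_t\rangle\le\langle\dot r_t,\dot b_{t-1}-g_t\rangle-\|\dot r_t\|^2 .
$$
Expanding the squared norms in $\dot v_{t-1}-f_t=\dot v_t-16X_I^\top\dot r_t$ and $\dot b_t=\dot b_{t-1}+\dot r_t/m$ gives
$$
\begin{aligned}
\|\dot v_t\|^2/16&\le\|\dot v_{t-1}-f_t\|^2/16+2\langle\dot r_t,X_I\dot v_t\rangle,\\
m\|\dot b_t\|^2&\le m\|\dot b_{t-1}\|^2+2\langle\dot r_t,\dot b_{t-1}\rangle+\|\dot r_t\|^2 .
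\end{aligned}
$$
Add these inequalities. The terms containing $\dot r_t$ total at most
$$
2\langle\dot r_t,2\dot b_{t-1}-g_t\rangle-\|\dot r_t\|^2\le\|2\dot b_{t-1}-g_t\|^2\le8\|\dot b_{t-1}\|^2+2\|g_t\|^2 .
$$
With $\Phi_t^2=\|\dot v_t\|^2/16+m\|\dot b_t\|^2$, we obtain
$$
\Phi_t^2\le(1+8/m)(\Phi_{t-1}+\|f_t\|/4)^2+2\|g_t\|^2 .
$$
Since $\Phi_0=0$, induction gives
$$
\Phi_t\le(1+8/m)^{t/2}\Big[\tfrac14\sum_{l\le t}\|f_l\|+\Big(2\sum_{l\le t}\|g_l\|^2\Big)^{1/2}\Big].
$$
The prefactor is at most $e^4$. ∎

## S.2 The Spectral Embedding

Rescale the data so that $\tau=1$, and put $\epsilon=1/C_0$. The condition $\tau_0\le\tau\le s$ gives
$$
s\ge1,\qquad\sigma\sqrt{\chi L}\le\epsilon,\qquad\sigma\sqrt{\chi n}\le\epsilon\gamma,\qquad\sigma_K(\Xi R^*)\ge\gamma. \tag{10}
$$
We take $\epsilon$ sufficiently small. Call an event *likely* if it fails with probability at most $Ce^{-DL}$, where $D$ may be any prescribed constant at the price of larger constants elsewhere. An intersection of polynomially many likely events is likely. In case (G), all bounds are read with $B=0$. Since $\rho\ge N^{-1/2}$, we always have $BL\le\sigma\sqrt n$.

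We use three standard estimates. Let $T\subset[N]$ be fixed, and let $Q\in\mathbb R^{J\times q}$, with $q\le K$, be independent of $E_T$. It is likely that
$$
\|E\|\le C\sigma\sqrt n, \tag{11}
$$
$$
\|E_TQ\|\le C\big(\sigma\sqrt{KL}\,\|Q\|+BL\|Q\|_{2,\infty}\big)\quad\text{if }|T|\le K. \tag{12}
$$
For any $T$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$
\Big\|\sum_{i\in T}E_iQ\Big\|\le C\big(\sigma\sqrt{|T|(q+t)}\,\|Q\|+Bt\|Q\|_{2,\infty}\big). \tag{13}
$$

In case (G), all three follow from the sub-Gaussian tail bound and nets of spheres (Vershynin, 2018, Section 4.4). In case (B), they follow from these results:

- For (11), Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) give the likely bound $\|E\|\le C(\sigma\sqrt n+B\sqrt L)$.
- For (12), apply the matrix Bernstein inequality (Tropp, 2012). The variance parameter is at most $\sigma^2K\|Q\|^2$, and the summands have norm at most $B\|Q\|_{2,\infty}$.
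- For (13), Bousquet's (2002) inequality bounds the norm by twice its mean plus $\sqrt{2vt}+\frac43Bt\|Q\|_{2,\infty}$. Here $v=\sigma^2|T|\|Q\|^2$, and the mean is at most $\sqrt{qv}$.

The same estimates apply to $E^\top$. By (10) and (11), we may assume
$$
\|E\|\le\beta\gamma,\qquad \beta=C\epsilon/\sqrt\chi .
$$
Setting rows or columns of $E$ to zero preserves both this bound and Assumption 2.

Let $(U,\Lambda,V)$ be the top-$K$ SVD of $\Xi R$. Put $P=VV^\top$, $P^*=V^*V^{*\top}$ and $W=E(I_J-P^*)V$. A superscript $(T)$ denotes the same objects after the noise in the rows $T$ has been set to zero.

**Lemma 4 (Leave-Out Bounds).** *The following statements are likely.*

*(a) $\|P-P^*\|\le2\beta$ and $BL\|V\|_{2,\infty}\le C\sigma\sqrt L$.*

*(b) For every singleton $T$, and also for $T=S$ in the intercept-free model,*
$$
\|P-P^{(T)}\|\le\min\{4\beta,\ C\epsilon/\gamma\},\qquad\|W_T\|\le C\epsilon/\sqrt\chi .
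$$

*Proof.* We use Wedin's (1972) theorem in the following form. Suppose two matrices lie within $\beta\gamma$ of $\Xi R^*$ and differ by $\Delta$. Let $U',V'$ hold the top $K$ singular vectors of one of them. Then their left rank-$K$ projectors, and also their right ones, differ in norm by at most
$$
2\max\{\|\Delta V'\|,\|\Delta^\top U'\|\}/\gamma. \tag{14}
$$
In particular, $\|P-P^*\|\le2\beta$.

Write $U=\Xi R^*V\Lambda^{-1}+\Xi EV\Lambda^{-1}$. Since $\|\Lambda^{-1}\|\le2/\gamma$, the second term has norm at most $2\beta\le1$. The first term is therefore $U^*$ times a matrix of norm at most 2. Treating $V$ in the same way and using $\Xi U=U$, we obtain
$$
\|U_T\|\le2\|U^*_T\|+\sqrt{|T|/N}+\frac{2\|E_TV\|}\gamma,\qquad \|V_j\|\le2\|V^*_j\|+\frac{2\|E_{:,j}^\top U\|}\gamma. \tag{15}
$$
The term $\sqrt{|T|/N}$ accounts for centering. Apply (15) to the leave-$T$-out matrix, whose noise vanishes on $T$, and insert the result in (14). The larger of the two projector distances, denoted $\delta_T$, then satisfies
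$$
\delta_T\le2\|E_TV^{(T)}\|/\gamma+2\beta\big(2\|U^*_T\|+\sqrt{|T|/N}\big). \tag{16}
$$

(a) Only the second bound in case (B) remains. Let $\omega=\max\{\|U\|_{2,\infty},\|V\|_{2,\infty}\}$ and $\zeta_i=\|E_iV^{(i)}\|/\gamma$. By (16), $\delta_i\le2\zeta_i+6\beta\rho$. Also, $\|V^{(i)}\|_{2,\infty}\le\omega+\delta_i$. Since $V^{(i)}$ is independent of $E_i$, (10) and (12) give
$$
\zeta_i\le C\epsilon(\rho\sqrt L+\omega+\delta_i).
$$
Absorbing the last term gives $\zeta_i+\delta_i\le C\epsilon(\rho\sqrt L+\omega)$. Moreover, $\|E_iV\|/\gamma\le\zeta_i+\beta\delta_i$. Thus (15) yields
$$
\|U_i\|\le3\rho+C\epsilon(\rho\sqrt L+\omega).
$$
Zeroing the noise in column $j$ and using the second half of (15) gives the same bound for $\|V_j\|$. Maximizing over $i$ and $j$ gives $\omega\le C\rho\sqrt L$. The claim follows from $BL\rho\le\sigma$.

(b) Part (a) also applies to $V^{(T)}$, so $\|P-P^{(T)}\|\le4\beta$. By (12), $\|E_TV^{(T)}\|\le C\epsilon$. For the stated sets $T$,
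$$
\|U^*_T\|\le\|(\Xi A)_T\|/\gamma\le\sqrt K/\gamma,\qquad\sqrt{|T|/N}\le\sqrt K/\gamma .
$$
Hence (16) gives $\delta_T\le C\epsilon/\gamma$.

Now let $Q=(I_J-P^*)V^{(T)}$. This matrix is independent of $E_T$. It satisfies $\|Q\|\le2\beta$ and $\|Q\|_{2,\infty}\le\|V^{(T)}\|_{2,\infty}+\rho$. Splitting $V=P^{(T)}V+(I_J-P^{(T)})V$ and applying (12), we find
$$
\|W_T\|\le\|E_TQ\|+\beta\gamma\delta_T\le C\big(\beta\sigma\sqrt{KL}+\sigma\sqrt L+\epsilon\beta\big)\le C\epsilon/\sqrt\chi. \qquad ∎
$$

Put $\Gamma=\Theta^\top V$, so that $(1-2\beta)s\le\sigma_K(\Gamma)\le s$. Since $EV=EV^*V^{*\top}V+W$, (13) and Lemma 4 make it likely that
$$
\nu:=\|EV\|_{2,\infty}\le C\sigma\sqrt{K+L}+C\epsilon/\sqrt\chi. \tag{17}
$$
We will also use $Q^*=V^*(\Theta^\top V^*)^{-1}$, which satisfies
$$
\|Q^*\|\le1,\qquad\|Q^*\|_{2,\infty}\le\rho,\qquad EV=EQ^*\Gamma+W. \tag{18}
$$

## S.3 Proofs of Theorems 1 and 2

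### Proof of Theorem 1(a)

Here $\chi=K$ and $X=A\Gamma+Z$ with $Z=EV$. By (17), $\nu\le C\epsilon(L^{-1/2}+K^{-1/2})$. Since $m\le C\min(K,L)$,
$$
\nu\sqrt m\le C\epsilon. \tag{19}
$$

**Step 1: The embedding is regular.** Apply (13) with $Q=V^*$ and $t=C|T|L$. There are at most $N^l$ sets of size $l$, so it is likely that
$$
\Big\|\sum_{i\in T}E_iV^*\Big\|\le C\sigma\big(\sqrt{K|T|}+|T|\sqrt L\big)\quad\text{for all }T\subset[N].
$$
Let $\alpha$ be admissible, with ordered entries $\alpha_{(1)}\ge\dots\ge\alpha_{(N)}$ and $\alpha_{(N+1)}=0$. Then $\alpha$ is a combination of indicators of sets of sizes $l=1,\dots,N$, with weights $\alpha_{(l)}-\alpha_{(l+1)}$. Summation by parts and Cauchy–Schwarz give
$$
\sum_l(\alpha_{(l)}-\alpha_{(l+1)})\,l=\|\alpha\|_1,\qquad \sum_l(\alpha_{(l)}-\alpha_{(l+1)})\sqrt l\le\|\alpha\|\sqrt{1+\log N}.
$$
Adding the contribution of $W$ and using (3), we obtain
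$$
\|Z^\top\alpha\|\le C\sigma\sqrt{KL}\,\|\alpha\|+C\big(\sigma\sqrt L+\epsilon/\sqrt K\big)\|\alpha\|_1\le C\epsilon\|A^\top\alpha\| .
$$
Thus it is likely that $X$ is regular. The same argument applies to each of the $N$ leave-one-out embeddings.

**Step 2: The scores have small relative error.** Fix $i\in I$, and use primes for the superscript $(i)$. Let $(v'_t,r'_t,b'_t)$ be the run of (6) on $X'_I$, where $X'=R'V'$. This run is independent of $E_i$ and satisfies Lemma 2.

With $H=V'^\top V$, we have
$$
X=X'H+\Delta,\qquad\Delta=R'(I_J-P')V+e_iz_i^\top .
$$
Lemma 4 gives $\|H^{-1}\|\le2$ and $\|H^{-1}-H^\top\|\le2\|P-P'\|^2\le C\beta^2$. It also gives
$$
\|R'(I_J-P')V\|\le\sigma_{K+1}(R')\,\|P-P'\|\le\beta\gamma\|P-P'\|\le C\epsilon/\sqrt K .
$$
The vectors $\tilde v_t=H^{-1}v'_t$ have norm at most $8\sqrt K$. They satisfy the recursion of Lemma 3 with
$$
f_t=16(H^{-1}-H^\top)X_I'^\top r'_t-16\Delta_I^\top r'_t,\qquad g_t=\Delta_I\tilde v_t .
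$$
Since $\sum_tr'_{t,i}\le mb'_{m,i}$, Lemma 2 yields
$$
\sum_t\|f_t\|\le C\epsilon+16\nu m\,b'_{m,i},\qquad\|g_t\|\le C\epsilon+|z_i^\top\tilde v_t| .
$$

Next, write
$$
z_i^\top\tilde v_t=E_iV'v'_t+E_i(I_J-P')V\tilde v_t .
$$
The vector $V'v'_t$ is independent of $E_i$. By (13) with $q=1$ and Lemma 4(a), it is likely that the first term has absolute value at most $C\sigma\sqrt{KL}$. The second has absolute value at most $8\sqrt K\beta\gamma\|P-P'\|$. Hence $|z_i^\top\tilde v_t|\le C\epsilon$ for all $t$.

Lemma 3, (19) and $b'_{m,i}\ge1$ now give
$$
\|v_m-\tilde v_m\|+\sqrt m\,\|b_m-b'_m\|\le C\epsilon\sqrt m\,b'_{m,i}.
$$
In particular, $b'_{m,i}\le2b_{m,i}$. Using (19) again, and $b_{m,i}\le2y_i$ from Lemma 2, we conclude that
$$
|z_i^\top v_m|\le|z_i^\top\tilde v_m|+\nu\|v_m-\tilde v_m\|\le C\epsilon\,b_{m,i}\le\eta y_i .
$$
After a union bound over $i$, Lemma 1 shows that $F=S$ is likely.

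**Step 3: Rounding is exact.** Let $Y=EQ^*$, so that $X=(A+Y)\Gamma+W$ by (18). By (12), it is likely that $\|Y_S\|\le1/2$. On this event, the matrices
$$
G_t=\Big(I_K+\sum_{l\le t}e_lY_{S_l}\Big)^{-1},\qquad 0\le t\le K,
$$
have norm at most 2. Fix a profile $a=a_i$. The Sherman–Morrison formula gives
$$
a^\top G_te_k-a^\top G_{t-1}e_k=-\frac{(a^\top G_{t-1}e_t)\,(Y_{S_t}G_{t-1}e_k)}{1+Y_{S_t}G_{t-1}e_t}. \tag{20}
$$
Set $c_t=a^\top G_{t-1}e_t$ and $h_{tk}=G_{t-1}e_k$ whenever $G_{t-1}$ exists, $\|G_{t-1}\|\le2$ and $\|a^\top G_{t-1}\|_\infty\le2$. Otherwise set both to zero. These variables depend only on $E_{S_1},\dots,E_{S_{t-1}}$. It is likely that, for all $t$ and $k$,
$$
|Y_{S_t}h_{tk}|\le C\sigma\sqrt L,\qquad\Big|\sum_{l\le t}c_l\,Y_{S_l}h_{lk}\Big|\le C\sigma\sqrt{KL}. \tag{21}
$$
The first bound is (13). For the second, reveal the entries of $E_S$ one at a time, row by row. In case (B), this gives a martingale with increments at most $4B\rho$ and predictable variation at most $16\sigma^2K$. Freedman's (1975) inequality gives the likely bound $C(\sigma\sqrt{KL}+B\rho L)$. In case (G), the martingale is sub-Gaussian with variance proxy $16\sigma^2K$.

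Now induct on $t$. As long as $c_l$ and $h_{lk}$ have not been replaced by zero, each denominator in (20) is $1+O(\sigma\sqrt L)$. Summing (20) and using (21) gives
$$
\|a^\top G_t-a^\top\|_\infty\le C\sigma\sqrt{KL}+CK\sigma^2L\le C\epsilon .
$$
This bound prevents replacement at the next step, so it holds up to $t=K$.

Let $A^\circ=(A+Y)G_K$. Then $A^\circ_S=I_K$. For $i\notin S$, the row $Y_i$ is independent of $G_K$, so (13) gives $\|Y_iG_K\|_\infty\le C\epsilon$. Hence it is likely that $\|A^\circ-A\|_\infty\le C\epsilon$.

Finally, $X-A^\circ X_S=W-A^\circ W_S$, and the rows of $A^\circ$ have norm at most $2\sqrt K$. By (5) and Lemma 4(b),
$$
\|XX_S^{-1}-A^\circ\|_{2,\infty}\le2\big(\|W\|_{2,\infty}+2\sqrt K\|W_S\|\big)\le C\epsilon .
$$
Thus $\|XX_S^{-1}-A\|_\infty<1/2$, and rounding returns $A$. ∎

### Proof of Theorem 1(b)

The interval $(s/8,s]$ contains three powers of two, and part (a) applies to each. It suffices to show that the final scale is one of them. Let $\tau_1$ be the largest. We work on the likely event from part (a) at this scale, in units where $\tau_1=1$.

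We have $s\le\sigma_K(R^*)\le\sqrt{NK}s$, and $\sigma_K(R)$ is within a factor 2 of $\sigma_K(R^*)$. Hence $\tau_1$ belongs to the grid. Its run is exact, and its criterion (8) is at most $\eta$, because $\|z_i-Z_S^\top a_i\|\le\eta(1+\|a_i\|)$.

The selected pair $(F,\hat A)$ therefore also has criterion at most $\eta$. Fix $k$, let $\hat a=\hat A_{S_k}^\top$, and put $w=A_F^\top\hat a$. Since $A$ has no zero row, (3) and regularity give $\|\hat a\|\le\|w\|$ and $\|Z_F^\top\hat a\|\le\eta\|w\|$. Consequently,
$$
(1-\eta)\|e_k-w\|\le2\eta(1+\|w\|)\le2\eta(2+\|e_k-w\|).
$$
Thus $\|e_k-w\|<1$, and integrality gives $w=e_k$. Since $w$ is a sum of binary rows of $A_F$, one of these rows is $e_k$.

It follows that $A_F$ is a permutation matrix. By (5), $|\sigma_K(R_FV)-\sigma_K(\Gamma)|\le2\eta$, so $\sigma_K(R_FV)\in[s/2,2s]$. The final scale therefore lies in $(s/8,s]$. ∎

### Proof of Theorem 2

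Here $\chi=K^2$, so (17) gives $\nu\le C\epsilon/\sqrt K$.

**The origin.** Fix $i,j$, and let $h=\|\Theta(a_j-a_i)\|$. The vector $p_j-p_i$ differs from $\Theta(a_j-a_i)$ by at most $2\beta h+2\nu\le\eta(h+1)$.

If $a_j=0$, then $\Theta(a_j-a_i)\le0$. The left side of (9) is at most $\eta(h+1)$, and the right side is at least $(1-\eta)(h+1)/4$. Hence (9) holds.

If $a_j\ne0$, choose $i$ with $a_i=0$. Then $\Theta(a_j-a_i)\ge0$ and $h\ge1$. The left side is at least $(1-2\eta)h$, and the right side is at most $(1+\eta)h/2$. Hence (9) fails. Thus $i_0$ is the first zero row.

**The pure rows.** We now have $X=A\Gamma+Z$ with $Z_i=(E_i-E_{i_0})V$, so $\|Z\|_{2,\infty}\le C\epsilon/\sqrt K$. The triangle inequality and (3) show that $X$ is regular. By Lemma 2, $|z_i^\top v_m|\le C\epsilon\le\eta y_i$ for $i\in I$. Lemma 1 gives $F=S$.

**Rounding.** Put $Y=Z\Gamma^{-1}$. By (13), (18) and Lemma 4(b), it is likely that $\|Y\|_\infty\le C\sigma\sqrt L+C\epsilon/K\le C\epsilon/K$. The matrix $\tilde A=XX_S^{-1}$ satisfies $\tilde A-A=Y-\tilde AY_S$. Hence
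$$
\|\tilde A-A\|_\infty\le C\epsilon\big(2+\|\tilde A-A\|_\infty\big),
$$
which implies $\|\tilde A-A\|_\infty<1/2$. ∎

## S.4 Proofs of Theorems 3 and 4

We return to the original units. We use the Bretagnolle–Huber bound: any test between two laws with Kullback–Leibler divergence at most $x$ has average error at least $e^{-x}/4$ (Tsybakov, 2009, Chapter 2).

### Proof of Theorem 3

The idea is to shear the parallelotope so that almost all rows remain binary. Only a few rows then distinguish the two models, and each of them moves by $O(1/K)$.

**The design.** Let $p=K-1$, $h=\lceil p/2\rceil$ and $N'=\lfloor N/4\rfloor$. Let $\xi$ be uniform on the vectors in $\{0,1\}^p$ with exactly $h$ ones. For $w\perp\mathbf 1$, the variable $w^\top\xi$ has mean zero and variance
$$
\frac{h(p-h)}{p(p-1)}\|w\|^2\ge\frac14\|w\|^2 .
$$
It is also $C\|w\|$-sub-Gaussian. Indeed, the coordinates of $\xi$ are negatively associated (Joag-Dev and Proschan, 1983), so Hoeffding's bound applies to the positive and negative parts of $w$ separately.

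A matrix with $N'\ge Cp$ independent isotropic sub-Gaussian rows in $\mathbb R^p$ has least singular value at least $\sqrt{N'}/2$ with positive probability (Vershynin, 2018, Theorem 4.6.1). Apply this to the normalized projection of $\xi$ onto $\mathbf 1^\perp$, with a constant coordinate appended and an independent random sign. We obtain vectors $\xi_1,\dots,\xi_{N'}$, each with $h$ ones, such that
$$
\sum_i(t+w^\top\xi_i)^2\ge cN(t^2+\|w\|^2)\quad\text{for all }t\in\mathbb R,\ w\perp\mathbf 1. \tag{22}
$$

Let $A$ consist of $I_K$, one zero row if there is an intercept, and a block $A_{\rm b}$. This block contains the rows $(\xi_i,0)$ and, if there is an intercept, $N'$ copies of $e_1$. Its remaining rows, at least $N'$ in number, equal $e_K$.

Write $w=(w_\perp+\bar w\mathbf 1_p,\ w_K)$ with $w_\perp\perp\mathbf 1$. Without intercepts, (22) and $h^2\ge p$ give
$$
\|A_{\rm b}w\|^2\ge cN(\|w_\perp\|^2+h^2\bar w^2+w_K^2)\ge cN\|w\|^2 .
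$$
With intercepts, for every $t$ we have $\|A_{\rm b}w-t\mathbf 1\|^2\ge cN\delta^2$, where
$$
\delta^2=\|w_\perp\|^2+(h\bar w-t)^2+(w_1-t)^2+(w_K-t)^2 .
$$
We find in turn that $|\bar w-t|\le2\delta$, $(h-1)|\bar w|\le3\delta$, $|t|\le5\delta$ and $|w_K|\le6\delta$. Hence $\|w\|\le C\delta$. In both models, the block $A_{\rm b}$ alone ensures $\sigma_K(\Xi A)\ge c\sqrt N$.

**The shear.** Define the affine function
$$
\phi(a)=\ell^\top a+\ell_0=\begin{cases}h^{-1}\sum_{k\le p}a_k&\text{without intercepts},\\ (h-1)^{-1}\big(\sum_{k\le K}a_k-1\big)&\text{with intercepts}.\end{cases}
$$
On $A_{\rm b}$, it equals one on the rows $(\xi_i,0)$ and zero on the others. Outside this block, it is nonzero only on $e_1,\dots,e_p$ in the first case, where it equals $1/h$. In the second case, it is nonzero only on the zero row, where it equals $-1/(h-1)$.

Obtain $A'$ from $A$ by replacing each row $(\xi_i,0)$ with $(\xi_i,1)$. Since $A'$ has more ones, it is not a column permutation of $A$. Using $h\ge p/2$ and $h-1\ge K/5$, we have
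$$
a_i+\phi(a_i)e_K=a'_i+g_ie_K\quad\text{for all }i,\qquad\|g\|^2\le25/\chi ,
$$
where $g$ vanishes on the block.

Let $M=I_K+e_K\ell^\top$. Since $\ell\ge0$ and $\|\ell\|\le3$, we have $\|M^{-1}\|\le4$. On the block, $a_i'=Ma_i+\ell_0e_K$, so $\sigma_K(\Xi A')\ge c\sqrt N$ as well.

Given $(\Theta',d')$, let $\theta$ be the last column of $\Theta'$. Set $\Theta=\Theta'M$ and $d=d'+\ell_0\theta$. The mean matrices of $(A,\Theta,d)$ and $(A',\Theta',d')$ then differ by exactly $g\theta^\top$.

Choose $d'=0$ and $\Theta'=4s_0[e_1,\dots,e_K]\in\mathbb R^{J\times K}$. Both loading matrices are nonnegative and have least singular value at least $s_0$. Both triples therefore belong to $\mathcal P(s_0)$. The divergence between their laws is
$$
\frac{\|g\|^2\|\theta\|^2}{2\sigma^2}\le\frac{200s_0^2}{\sigma^2\chi},
$$
and the Bretagnolle–Huber bound completes the proof. ∎

### Proof of Theorem 4

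**Lower bound.** If $J\le NKL$, then $\psi^2\le2\sigma^2KL$ and Theorem 3 applies. Suppose $J>NKL$, so that $\psi^4\le4\sigma^4KLJ/N$.

Keep the preceding construction, but make $\theta$ random. Its first $p$ coordinates are zero. Its other $J'=J-p$ coordinates are independent $N(0,32s_0^2/J')$ variables. Outside an event of probability at most $e^{-J'/16}\le e^{-L}/8$, we have $\|\theta\|\ge4s_0$, and then both parameters belong to $\mathcal P(s_0)$.

Under the two resulting mixtures, the first $p$ columns of $R$ have the same law and are independent of the rest. The other columns are independent with law $N(0,\sigma^2(I_N+t\,uu^\top))$, where $t=32s_0^2/(\sigma^2J')$. The vector $u$ is $A'e_K$ under one mixture and $A'e_K+g$ under the other. Both vectors lie in $[0,1]^N$.

For $\Sigma,\Sigma'\succeq I_N$, the symmetrized divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is
$$
\tfrac12\operatorname{tr}\big[(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
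$$
The divergence between the mixtures is thus at most
$$
2J't^2N\|g\|^2\le \frac{Cs_0^4N}{\sigma^4JK}\le L .
$$
Every estimator therefore has risk at least $e^{-L}/4-e^{-L}/8$.

**Upper bound.** We use Gaussian cloning (see, e.g., Brennan, Bresler and Huleihel, 2018). Draw an independent copy $\tilde E$ of the noise, and let $R_\pm=R\pm\tilde E$. These two matrices are independent, with mean $R^*$ and noise variance $2\sigma^2$. Let $V_+$ hold the top $K$ right singular vectors of $R_+$.

Put $\lambda=\sigma_K(R^*)^2\ge c_0^2Ns_0^2$. By hypothesis, $\lambda$ exceeds a large multiple of $\sigma^2(N+\sqrt{NJ})$. Write $R_+R_+^\top=R_+P^*R_+^\top+\Omega$, where $\Omega$ is Wishart with $J-K$ degrees of freedom. Standard Gaussian matrix bounds (Vershynin, 2018, Sections 4.4 and 4.6) give, with probability at least $1-Ce^{-10N}$,
$$
\sigma_K(R_+V^*)^2\ge\lambda/4,\qquad\|\Omega-2\sigma^2(J-K)I_N\|\le C\sigma^2(N+\sqrt{NJ})\le\lambda/16 .
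$$
Let $x$ be a unit vector in the top-$K$ left singular subspace of $R_+$. By Weyl's inequality, $\|R_+^\top x\|^2\ge\lambda/4+\lambda_{\min}(\Omega)$. Hence
$$
\|P^*R_+^\top x\|^2\ge\lambda/8,\qquad\|(I_J-P^*)R_+^\top x\|^2\le2\sigma^2J+\lambda .
$$
Every vector in the range of $V_+$ is a multiple of such an $R_+^\top x$. It follows that $\sigma_K(V_+^\top V^*)^2\ge c\min\{1,\lambda/(\sigma^2J)\}$, and so
$$
\sigma_K(V_+^\top\Theta)^2\ge c\min\Big\{s_0^2,\ \frac{Ns_0^4}{\sigma^2J}\Big\}.
$$
This exceeds any prescribed multiple of $\sigma^2KL$ once $s_0/\psi$ is a large enough constant.

Conditionally on $R_+$, the $N\times K$ matrix $R_-V_+$ follows the intercept-free model. Its feature matrix is $A$, its loading matrix is $V_+^\top\Theta$, and its noise entries are independent $N(0,2\sigma^2)$ variables. Since $\gamma\ge c_0\sqrt N$, its threshold $\tau_0$ is at most $C_1\sigma\sqrt{KL}$ for an absolute constant $C_1$. Because $\log N\le L\le N$, Theorem 1(a) applies with $\tau=C_1\sigma\sqrt{KL}$. Algorithm 1 therefore recovers $A$ from $R_-V_+$ with total failure probability at most $Ce^{-10L}$. ∎
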